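\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Fm}{F_{\bm\mu}}
\newcommand{\Gm}{\Gamma_{\bm\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\mon}{mon}
\DeclareMathOperator{\slope}{sl}
\allowdisplaybreaks

\title{\LARGE\bf How Closely Must Rival Coalitions Agree on the Smoothing Parameter? Uniqueness and Splitting of Nash Equilibria in Gradient-Free $N$-Coalition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
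This paper considers gradient-free Nash equilibrium seeking in strongly monotone $N$-coalition games when each coalition picks its own Gaussian smoothing parameter. With a common parameter, the smoothed game is known to have a unique equilibrium. We determine how much disagreement this property tolerates. For $n$ players and condition number $\kappa\to\infty$, the critical value of $\ln(\mu_{\max}/\mu_{\min})$ is asymptotic to $4\sqrt{2\ln\kappa}/(c_{n-1}\kappa)$, uniformly over all coalition structures. Here $c_m$ is a Gaussian extremal constant with $c_1=\sqrt{2/\pi}$ and $c_m\sim\sqrt m$. Below this value, the gradient-tracking strategy of Pang and Hu keeps its geometric convergence in every game. Above it, the equilibrium can split into three, and that guarantee fails. We also find the largest distance between the split equilibria, including its leading constant, and construct a single game in which splitting occurs at arbitrarily small smoothing parameters.
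\end{abstract}

\section{Introduction}
Networks in which agents cooperate within groups and compete across groups are modeled by $N$-coalition games. When only cost values can be measured, Nash equilibrium (NE) seeking relies on randomized finite differences. These estimate the gradients of a smoothed game, so it is the smoothed game that the players actually solve.

Pang and Hu \cite{PH} showed that Gaussian smoothing preserves strong monotonicity, and based a geometrically convergent strategy on this fact. Their argument needs all coalitions to use one smoothing parameter. The members of a coalition can agree on a number over their network, but different coalitions are rivals and exchange no messages in this model. We therefore let coalition $i$ use its own parameter $\mu_i$, and ask how large the mismatch $\delta=\ln(\mu_{\max}/\mu_{\min})$ may be before the equilibrium ceases to be unique. For $n$ players and a large condition number $\kappa$, the answer is
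\begin{equation}\label{eq:dc}
\delta_c\triangleq\frac{4\sqrt{2\ln\kappa}}{c_{n-1}\,\kappa},
\end{equation}
with $c_{n-1}$ defined in \eqref{eq:cm}. This equals $4\sqrt{\pi\ln\kappa}/\kappa$ for two players, and is asymptotic to $\sqrt{32\ln\kappa}/(\kappa\sqrt n)$ for many players.

\textbf{Related Work}.
Continuous-time NE seeking in $N$-coalition games was studied in \cite{Ye}. The closest work to ours is \cite{PH}, which combined the Gaussian oracle of \cite{NS} with gradient tracking \cite{Pu}. It bounded the distance between the smoothed and the original NE by a quantity of order $n^{5/2}\kappa\mu$. The sequel \cite{PH2} allows uncoordinated step-sizes but keeps a common smoothing parameter. Player-dependent parameters appear in \cite{PH3}, where each player smooths only its own action. That paper notes that the smoothed game might have several equilibria, and passes to the limit of vanishing parameters.

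In the payoff-based scheme of \cite{TK}, all costs are averaged against one distribution, so no mismatch arises. For spherical exploration, the averaging distribution does depend on the player. In that setting, \cite[Lemma~3]{DFR} preserves strong monotonicity by assuming a Lipschitz Jacobian and a small radius. No such regularity is assumed in \cite{PH} or here, and we show that a small radius then does not suffice. We know of no earlier threshold for mismatched Gaussian parameters.

Our analysis uses two ideas from elsewhere. One is the identity behind Korn's inequality, which expresses second derivatives of a vector field through its symmetric gradient; see \cite{Ciarlet}, and \cite{CF} for Gaussian Korn inequalities. The other is the Gaussian case of Wang's Harnack inequality \cite{Wang}.

\textbf{Contributions}.
1) We prove that $\delta_c$ is the sharp threshold for strong monotonicity of the smoothed game, for uniqueness of its NE, and for geometric convergence of the strategy of \cite{PH}. The result is asymptotic in $\kappa$ and uniform in the number and sizes of the coalitions. A direct perturbation argument reaches only $\delta<1/(\kappa\sqrt{2n})$, which is too small by an unbounded factor.
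2) For $\delta=o(1/\sqrt{\kappa n})$, we show that the largest distance between two smoothed equilibria is $\frac12\kappa c_{n-1}(\delta-\delta_c)_+\mu$ to leading order, where $\mu=\sqrt{\mu_{\min}\mu_{\max}}$. Its order remains $\kappa\sqrt n\,\delta\mu$ up to a constant mismatch.
3) We construct one game that loses uniqueness along a sequence of smoothing parameters tending to zero.

\textbf{Notations}.
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\sym A=(A+A^\top)/2$, and $s_+=\max\{s,0\}$. We write $\nabla G$ for a Jacobian, $\partial_v$ for a directional derivative, and $\Delta$ for the componentwise Laplacian. Derivatives of Lipschitz maps are understood almost everywhere. The vectors $\xi\in\R^n$ and $\zeta\in\R^m$ are standard Gaussian. The monotonicity modulus of a map $G$ is $\mon(G)\triangleq\inf_{x\ne x'}\ip{G(x)-G(x')}{x-x'}/\|x-x'\|^2$.

\section{Problem Statement}

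\subsection{Game Formulation}
\begin{Definition}
($N$-Coalition Games). A game $\Gamma$ has $N\ge2$ coalitions of sizes $n_1,\dots,n_N\ge1$, with $n=\sum_in_i$. Player $j$ of coalition $i$ controls $x^i_j\in\R$ and has a local cost $f^i_j:\R^n\to\R$. Coalition $i$ controls $x^i=(x^i_j)_j$ and has the cost $f^i=\frac1{n_i}\sum_jf^i_j$. A profile $x$ is a NE if each $x^i$ minimizes $f^i(\cdot,x^{-i})$.
\end{Definition}

The game mapping is $F=(\nabla_{x^i}f^i)_{i=1}^N$. All actions are public. Messages travel only inside each coalition, over a digraph with a nonnegative weight matrix $A^i$.

\begin{Assumption}\label{as:graph}
Each digraph is strongly connected, and each $A^i$ is doubly stochastic with a positive diagonal.
\end{Assumption}
\begin{Assumption}\label{as:cost}
Each $f^i_j$ is convex in $x^i$ and has an $\cL$-Lipschitz gradient on $\R^n$.
\end{Assumption}
\begin{Assumption}\label{as:map}
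The mapping $F$ is $\cL$-Lipschitz and $\mon(F)\ge\chi>0$.
\end{Assumption}

A game is \emph{admissible} if it satisfies Assumptions~\ref{as:cost} and \ref{as:map}. Its unique NE is denoted by $x^*$. We put $\kappa\triangleq\cL/\chi>1$ and $\Lambda\triangleq\sqrt{2\ln\kappa}$.

\begin{Remark}
These are the assumptions of \cite{PH}, except that $\cL$ also bounds the Lipschitz constant of $F$. This can always be arranged by enlarging $\cL$ by a factor of at most $\sqrt N$.
\end{Remark}

\subsection{Preliminaries on Gaussian Smoothing}
For a measurable function $K$ of polynomial growth, let $\bar K(x)\triangleq\E K(x+\xi)$. Differentiating the Gaussian density writes each derivative of $\bar K$ as the expectation of $K(x+\xi)$ times a Hermite polynomial. For example, $\Delta\bar K(x)=\E[(\|\xi\|^2-n)K(x+\xi)]$. We need two standard estimates.

\begin{Lemma}\label{lem:gauss}
Let $K$ be scalar- or matrix-valued with $\|K\|\le1$.
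\begin{enumerate}
\item The first and second derivatives of $\tau\mapsto\E K(x+e^\tau\xi)$ have norms at most $\sqrt{2n}$ and $4n$. The first derivative at $\tau=0$ is $\Delta\bar K(x)$.
\item If $0\le K\le1$, $\bar K(x)\le e^{-\lambda^2/2}$ and $\|x'-x\|=s<\lambda$, then $\bar K(x')\le e^{-(\lambda-s)^2/2}$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
For (1), differentiation of the density gives the weights $\|\xi\|^2-n$ and $(\|\xi\|^2-n)^2-2\|\xi\|^2$, and $\E(\|\xi\|^2-n)^2=2n$. For (2), we have $\bar K(x')=\E[K(x+\xi)e^{\ip{x'-x}{\xi}-s^2/2}]$. H\"older's inequality bounds this by $\bar K(x)^{1-s/\lambda}e^{\lambda s/2-s^2/2}$.
\end{Proof}

The constant in \eqref{eq:dc} is the following norm of Zolotarev type:
\begin{equation}\label{eq:cm}
c_m\triangleq\sup\big\{\E[(\|\zeta\|^2-m)\,\partial_1a(\zeta)]:\ a\in C^1(\R^m),\ \nabla a\text{ is $1$-Lipschitz}\big\}.
\end{equation}

\subsection{Gaussian-Smoothed Game with Uncoordinated Parameters}
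Given $\bm\mu=(\mu_1,\dots,\mu_N)$ with positive entries, let $\Gm$ be the game with costs $\E f^i(x+\mu_i\xi)$. The \emph{scale} and the \emph{mismatch} of $\bm\mu$ are
\[
\mu\triangleq\sqrt{\mu_{\min}\mu_{\max}},\qquad\delta\triangleq\ln(\mu_{\max}/\mu_{\min}).
\]
For a scalar $\nu>0$, let $F_\nu(x)=\E F(x+\nu\xi)$. This is an average of translates of $F$, so it is $\chi$-strongly monotone and has a unique zero $x^*_\nu$, as in \cite[Lemma~2]{PH}. The game mapping $\Fm$ of $\Gm$ takes its $i$-th block from $F_{\mu_i}$. Smoothing preserves convexity in $x^i$, so the NEs of $\Gm$ are the zeros of $\Fm$.

We study the worst modulus and the largest spread,
\[
\mathfrak m(\delta)\triangleq\inf\frac{\mon(\Fm)}{\chi},\qquad
\mathfrak d(\delta)\triangleq\sup\frac{\operatorname{diam}\{x:\Fm(x)=0\}}{\mu}.
\]
Both range over all admissible games with the given $\cL,\chi,n_1,\dots,n_N$, and over all $\bm\mu$ of mismatch $\delta$. Replacing each cost $f(x)$ by $f(\mu x)/(\cL\mu^2)$ reduces their computation to the \emph{normalized} case $\cL=\mu=1$, $\chi=1/\kappa$.

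\begin{Lemma}\label{lem:basic}
Let $\Gamma$ be admissible.
\begin{enumerate}
\item We have $\|\Fm-F_\mu\|\le\cL\sqrt n(\mu_{\max}-\mu_{\min})$ everywhere. The game $\Gm$ has a NE, and every NE $\hat x$ satisfies
\[
\|\hat x-x_\mu^*\|\le\kappa\sqrt n(\mu_{\max}-\mu_{\min}),\qquad\text{while}\quad\|x^*_\mu-x^*\|\le\sqrt{\kappa n}\,\mu.
\]
In particular, $\mathfrak d(\delta)\le3\kappa\sqrt n\,\delta$ for $\delta\le1$.
\item In the normalized case, let $D$ be diagonal with the entry $\ln\mu_i$ on block $i$, so that $\|D\|=\delta/2$. Then
\[
\|\nabla\Fm-\nabla\bar F\|\le\sqrt{2n}\,\delta,\qquad
\|\nabla\Fm-\nabla\bar F-D\Delta\nabla\bar F\|\le n\delta^2.
\]
\end{enumerate}
\end{Lemma}
\begin{Proof}
(1) We can write $\Fm-F_\mu=\int_{\mu_{\min}}^{\mu_{\max}}D_\nu\,\partial_\nu F_\nu\,d\nu$, where $D_\nu$ is diagonal with entries in $\{0,\pm1\}$ and $\|\partial_\nu F_\nu\|\le\cL\,\E\|\xi\|\le\cL\sqrt n$. This proves the first bound. Hence $\ip{\Fm(x)}x>0$ on large spheres, and Brouwer's theorem gives a zero. The bound on $\hat x$ follows from $\chi\|\hat x-x^*_\mu\|\le\|F_\mu(\hat x)\|$. Since $\E F(x^*_\mu+\mu\xi)=0$,
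\[
\chi\|x_\mu^*-x^*\|^2\le\E\ip{F(x^*_\mu+\mu\xi)}{x^*_\mu+\mu\xi-x^*}
=\mu\,\E\ip{F(x^*_\mu+\mu\xi)-F(x^*_\mu)}{\xi}\le\cL n\mu^2.
\]
Finally, $\mu_{\max}-\mu_{\min}=2\mu\sinh(\delta/2)\le\frac32\mu\delta$ for $\delta\le1$.

(2) Let $J_\tau=\E\nabla F(x+e^\tau\xi)$, and expand row block $i$ from $\tau=0$ to $\tau=\ln\mu_i$. The two remainders have the form $\int_{-\delta/2}^{\delta/2}D_\tau J_\tau'\,d\tau$ and $\int_{-\delta/2}^{\delta/2}\tilde D_\tau J''_\tau\,d\tau$. Here $D_\tau,\tilde D_\tau$ are diagonal, $\|D_\tau\|\le1$, and $\|\tilde D_\tau\|\le\delta/2-|\tau|$. Now apply Lemma~\ref{lem:gauss}-(1).
\end{Proof}

\section{Nash Equilibrium Seeking with Uncoordinated Smoothing}
We consider the strategy of \cite{PH}, changed only in that coalition $i$ uses $\mu_i$. At step $t$, its player $j$ draws an independent copy $\xi^i_{j,t}$ of $\xi$. For each member $k$ of the coalition, it computes
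\[
\pi^i_{jk,t}=\frac{f^i_j(x_t+\mu_i\xi^i_{j,t})-f^i_j(x_t)}{\mu_i}\,[\xi^i_{j,t}]^i_k,
\]
where $[\cdot]^i_k$ is the coordinate belonging to $x^i_k$. The actions are $x^i_{j,t}=y^i_{jj,t}$. With a constant step-size $\alpha>0$, the updates are
\begin{subequations}\label{eq:alg}
\begin{align}
y^i_{jk,t+1}&=\sum_l[A^i]_{jl}\,y^i_{lk,t}-\alpha\phi^i_{jk,t},\\
\phi^i_{jk,t+1}&=\sum_l[A^i]_{jl}\,\phi^i_{lk,t}+\pi^i_{jk,t+1}-\pi^i_{jk,t}.
\end{align}
\end{subequations}
The initial values $y^i_{jk,0}$ are arbitrary, and $\phi^i_{jk,0}=\pi^i_{jk,0}$. We denote the stacked variables by $Y_t,\Phi_t,\Pi_t$.

\begin{Definition}\label{def:conv}
(Geometric Convergence). The strategy converges geometrically to $x^\circ$ if there are $C,c,\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0]$, all $Y_0$ and all $t$,
\[
\E\|x_t-x^\circ\|^2\le Ce^{-c\alpha t}(1+\|Y_0\|^2)+C\alpha .
\]
\end{Definition}

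\section{Uniqueness and Convergence Analysis}
The argument runs as follows. A small mismatch can destroy monotonicity only in a direction $v$ in which $\bar F$ has slope close to $1/\kappa$. Because the Gaussian has tails, the slope then stays small for a distance of about $\Lambda$ on both sides. Along such a segment, the skew part of the Jacobian is almost constant, while the symmetric part stays between $0$ and $I$. This limits the effect of the mismatch by a factor $1/(2\Lambda)$ (Lemmas~\ref{lem:rigid} and \ref{lem:slope}). Lemmas~\ref{lem:profile} and \ref{lem:game} build games attaining this limit, and Lemma~\ref{lem:lyap} treats the dynamics.

\subsection{Auxiliary Results}
We start with near-extremal functions for \eqref{eq:cm}. For $B\ge1$, call $h\in C_c^\infty(\R^m)$ a \emph{$B$-profile} if it is even in $z_1$ and, with $a\triangleq\partial_1h$,
\[
\|\nabla^2a\|\le1,\qquad\|\nabla^2h\|\le B,\qquad|a|\le B^2.
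\]
Put $b(\tau)\triangleq\E\,\partial_1a(e^\tau\zeta)$. The \emph{gain} of the profile is $\gamma\triangleq b(\delta/2)-b(-\delta/2)$.

We use a standard logarithmic cutoff. Fix a smooth nonincreasing $\Theta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $M\ge2$, let $\Theta_M(z)=\Theta(\ln\|z\|/\ln M)$. Then $\|\nabla^j\Theta_M\|\le C/(\|z\|^j\ln M)$ for $j=1,2$. If $f(0)=0$, $\nabla f(0)=0$ and $\nabla f$ is $1$-Lipschitz, the product rule therefore gives
\begin{equation}\label{eq:cut}
\|\nabla^2(\Theta_Mf)-\Theta_M\nabla^2f\|\le C/\ln M
\end{equation}
with an absolute constant $C$. The same bound holds for every dilate of $\Theta_M$.

\begin{Lemma}\label{lem:profile}
The following statements hold.
\begin{enumerate}
\item $\sqrt{2/\pi}=c_1\le c_m\le\sqrt m$, and $c_m/\sqrt m\to1$.
\item For every $\eta\in(0,1)$, there are $\delta_\eta\in(0,\eta]$ and $B_\eta\ge1$ with the following property. For all $m\ge1$ and $0<\delta\le\delta_\eta$, some $B$-profile with $B=B_\eta(1+\sqrt m\,\delta)$ has gain $\gamma\ge(1-\eta)c_m\delta$.
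\end{enumerate}
\end{Lemma}
\begin{Proof}
Gaussian integration by parts shows that the functional in \eqref{eq:cm} equals $\E\ip{\zeta}{\nabla\partial_1a(\zeta)}=b'(0)$. Thus $c_m\le\E\|\zeta\|\le\sqrt m$. The choice $a=z_1|z_1|/2$ gives $c_m\ge c_1=\sqrt{2/\pi}$.

If $a\in C_c^\infty$ is odd in $z_1$, then $h=\int_{-\infty}^{z_1}a$ is compactly supported and even in $z_1$. It therefore suffices to construct $a$.

\emph{Large $m$.} Fix a large $M$, and put $a_0(w)=(1-\eta/4)\Theta_M(w)w_1w_2$ on $\R^2$. By \eqref{eq:cut}, $\|\nabla^2a_0\|\le1$. Write $z=(z_1,z')$, let $\ell=1+\sqrt m\,\delta$, and define
\[
a(z)=\ell^2a_0(w(z)),\qquad w(z)=(z_1,\ \|z'\|-\sqrt m)/\ell .
\]
We take $m$ large and $\delta$ small in terms of $M$ and $\eta$, so that $\ell/\sqrt m$ is small. Then $\|z'\|\ge\sqrt m/2$ on the support. The Hessian of $a$ equals $\nabla^2a_0$ on the plane spanned by $(1,0)$ and $(0,z')$. On the orthogonal complement it equals $(\ell\,\partial_2a_0/\|z'\|)I$. Hence $\|\nabla^2a\|\le1$. The same computation gives $\|\nabla^2h\|\le B_\eta\ell$ and $|a|\le(B_\eta\ell)^2$ for a suitable $B_\eta$.

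Let $z=e^\tau\zeta$ with $|\tau|\le\delta/2$. Since $\E(\|\zeta'\|-\sqrt m)^2\le2$ and $|e^\tau-1|\sqrt m\le\ell$, the moment $\E\|w(z)\|^2$ is bounded by an absolute constant. Markov's inequality then gives
\[
b'(\tau)=\E\big[z_1\partial_{11}a_0+\|z'\|\,\partial_{12}a_0\big]
\ge\sqrt m\,(1-\eta/4-C/M^2)-C\ell\ge(1-\eta)\sqrt m .
\]
This proves (2) for $m\ge m_\eta$. Taking $\tau=0$ proves that $c_m/\sqrt m\to1$.

\emph{The finitely many $m<m_\eta$.} Choose $a$ in \eqref{eq:cm} with $b'(0)>(1-\eta)c_m$. Taking its odd part in $z_1$ leaves $b'(0)$ unchanged. Mollify it with a narrow radial kernel, and subtract $\partial_1a(0)z_1$. Then multiply by $\Theta_M/(1+C/\ln M)$ with $M$ large. By \eqref{eq:cut} and dominated convergence, the result lies in $C_c^\infty$, is odd in $z_1$, and still satisfies $\|\nabla^2a\|\le1$ and $b'(0)>(1-\eta)c_m$. Continuity of $b'$ completes the proof.
\end{Proof}

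The next lemma is the rigidity estimate behind the threshold.

\begin{Lemma}\label{lem:rigid}
Let $n\ge2$, let $F:\R^n\to\R^n$ be monotone and $1$-Lipschitz, let $u,v$ be unit vectors, and let $R>0$. Define
\[
q(s)=\ip v{\partial_v\bar F(sv)},\qquad g(s)=\ip u{\Delta\partial_v\bar F(sv)},\qquad\omega=\int_{-R}^R\sqrt{q(s)}\,ds .
\]
\begin{enumerate}
\item $|g(s)-g(s')|\le6\sqrt n\,\omega$ for $s,s'\in[-R,R]$.
\item For every $\eta>0$, there is $\omega_\eta>0$, depending only on $\eta$, such that $\omega\le\omega_\eta$ implies $\big|\int_{-R}^Rg\big|\le(1+\eta)c_{n-1}$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
Let $S=\sym\nabla F$ and $p=Sv$. Since $0\preceq S\preceq I$, we have $\|p\|^2\le\ip v{Sv}$, and so $\E\|p(sv+\xi)\|^2\le q(s)$. Also,
\begin{equation}\label{eq:korn}
\partial_vF=2p-\nabla\ip vF,\qquad\partial_v\ip vF=\ip vp .
\end{equation}

(1) By \eqref{eq:korn}, $g'(s)$ is the value at $sv$ of $2\Delta\partial_v\ip u{\bar p}-\Delta\partial_u\ip v{\bar p}$. The Hermite weight of $\Delta\partial_v$ is $\ip v\xi(\|\xi\|^2-n-2)$. Its second moment is $2n+4\le4n$, and the same is true for $u$. The Cauchy--Schwarz inequality gives $|g'|\le6\sqrt{nq}$, which proves (1).

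(2) Let $K(x)=F(x+Rv)-F(x-Rv)$ and $p_R(x)=\int_{-R}^Rp(x+sv)\,ds$. Then
\[
\int_{-R}^Rg=\ip u{\Delta\bar K(0)},\qquad\|\sym\nabla K\|\le1,\qquad\E\|p_R(\xi)\|^2\le\omega^2 .
\]
The second relation holds because $\sym\nabla K$ is a difference of two matrices between $0$ and $I$. The third is Minkowski's inequality. By \eqref{eq:korn}, $K-2p_R$ is a gradient and $\ip vK=\ip v{p_R}$. The operator $\Delta-\nabla\dv$ annihilates gradients, so
\[
\Delta\bar K=\dv\sym\nabla\bar K+\tfrac12(\Delta-\nabla\dv)\bar K=\dv\sym\nabla\bar K+(\Delta-\nabla\dv)\bar p_R .
\]
Consequently,
\[
\int_{-R}^Rg=\E\ip u{(\sym\nabla K(\xi))\xi}+\E\big\langle p_R(\xi),\ (\|\xi\|^2-n+1)u-\ip u\xi\xi\big\rangle .
\]
The vector paired with $p_R$ has second moment $3(n-1)$. Thus $|\int g|\le\sqrt n(1+\sqrt3\,\omega)$. By Lemma~\ref{lem:profile}-(1), this proves (2) for all $n\ge n_\eta$.

Fix one of the remaining dimensions. Suppose that a sequence of examples, indexed by $l$, has $\omega_l\to0$ and $|\int g_l|>(1+\eta)c_{n-1}$. After rotations, $v$ is fixed. Along a subsequence, $u_l\to u$, and the $2$-Lipschitz maps $K_l-K_l(0)$ converge locally uniformly to a map $K_\infty$.

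The fields $p_{R_l}$ tend to zero in $L^2_{\rm loc}$. Hence $K_\infty$ is curl-free, say $K_\infty=\nabla a$. The bound on $\sym\nabla K_l$ passes to the limit, so $\nabla a$ is $1$-Lipschitz. Moreover, $\ip v{K_l}\to0$ in $L^2_{\rm loc}$, so $\partial_va$ is constant. This constant is zero because $K_\infty(0)=0$. Thus $a$ is a function on $v^\perp\cong\R^{n-1}$. By dominated convergence,
\[
\int g_l=\E[(\|\xi\|^2-n)\ip{u_l}{K_l(\xi)-K_l(0)}]\longrightarrow\E[(\|\xi\|^2-n)\,\partial_ua(\xi)].
\]
Integrating out $\ip v\xi$ and using rotational invariance shows that this limit has absolute value at most $c_{n-1}$. This is a contradiction.
\end{Proof}

From now on, asymptotic statements concern sequences with $\kappa\to\infty$, along which $N$, the coalition sizes, the game and $\delta>0$ may vary arbitrarily. Put $r\triangleq\delta/\delta_c$. By \eqref{eq:dc} and Lemma~\ref{lem:profile}-(1),
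\begin{equation}\label{eq:r}
c_{n-1}\delta=4r\Lambda/\kappa,\qquad\sqrt n\,\delta=O(r\Lambda/\kappa).
\end{equation}
For a unit vector $v$ and $\rho>0$, define the secant slope
\[
\slope(x,v,\rho)\triangleq\frac{\ip v{\Fm(x+\rho v)-\Fm(x-\rho v)}}{2\rho}.
\]
Consider a normalized game, and choose a unit vector $u$ with $Dv=\|Dv\|u$. Since $q\ge\chi$, Lemma~\ref{lem:basic}-(2) yields
\begin{equation}\label{eq:slope}
\slope(0,v,\rho)\ge\chi-n\delta^2-\frac{\delta}{4\rho}\Big|\int_{-\rho}^\rho g\Big| .
\end{equation}

\begin{Lemma}\label{lem:slope}
For normalized admissible games with $r=O(1)$ and $\rho=O(\Lambda)$,
\[
\slope(x,v,\rho)\ge\chi\Big(1-\frac{r\Lambda}{\Lambda+\rho}-o(1)\Big).
\]
\end{Lemma}
\begin{Proof}
Translate $x$ to $0$. We may assume that the slope is at most $\chi$. By Lemma~\ref{lem:basic}-(2), the mean of $q$ on $[-\rho,\rho]$ is then at most $\chi+\sqrt{2n}\,\delta=O(\Lambda/\kappa)$. Since $q\ge0$, every subinterval of length $\min\{1,2\rho\}$ contains a point $s'$ with
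\[
q(s')=O(\Lambda^2/\kappa)\le e^{-(\Lambda-1)^2/2}
\]
for large $\kappa$.

Set $R=\rho+\Lambda-2-\sqrt\Lambda$. Each $s\in[-R,R]$ is within $\Lambda-1-\sqrt\Lambda$ of such a point. Lemma~\ref{lem:gauss}-(2), applied to $\ip v{Sv}$, gives $q\le e^{-\Lambda/2}$ on $[-R,R]$. Hence $R\omega\le2R^2e^{-\Lambda/4}\to0$. The two parts of Lemma~\ref{lem:rigid} now give
\[
\max_{[-R,R]}|g|\le\frac{(1+o(1))c_{n-1}}{2R}+6\sqrt n\,\omega=\frac{(1+o(1))c_{n-1}}{2(\Lambda+\rho)} .
\]
Substitute this into \eqref{eq:slope} and use \eqref{eq:r}, which also shows that $n\delta^2=o(\chi)$.
\end{Proof}

We next construct games for which this estimate is tight.

\begin{Lemma}\label{lem:game}
Let $\cL=1$, $\mu_1=e^{-\delta/2}$, and $\mu_i=e^{\delta/2}$ for $i\ge2$. Let $h$ be a $B$-profile on $\R^{n-1}$ with gain $\gamma$. For $\rho,\lambda>0$, put
\[
R=\rho+e^{\delta/2}\lambda,\qquad\theta=\frac{1-\chi}{2(R+9B)},\qquad\varepsilon=e^{-\lambda^2/2}.
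\]
\begin{enumerate}
\item Some admissible game has $\mon(\Fm)\le\chi+\varepsilon-\theta\gamma/2$.
\item If $\theta\gamma/2\ge\chi+\varepsilon$, then for some admissible game, $\Gm$ has at least three NEs, two of them at distance $2\rho$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
\emph{The game.} Choose coordinate vectors $\mathbf e$ in coalition $1$ and $\mathbf e'$ in coalition $2$. Let $v=(\mathbf e+\mathbf e')/\sqrt2$ and $u=(\mathbf e-\mathbf e')/\sqrt2$. Write $x=sv+z$, where $z=Px$ is the projection onto $v^\perp\cong\R^{n-1}$ and $z_1=\ip ux$. Let $\varsigma_1=1$ and $\varsigma_i=-1$ for $i\ge2$. Let $\Sigma$ be diagonal with the entry $\varsigma_i$ on block $i$, so that $\Sigma v=u$ and $\Sigma u=v$.

Let $\psi$ be the odd function whose derivative equals $1$ on $[0,R]$, decreases linearly to $0$ on $[R,R+B]$, and vanishes afterwards. Put $\beta=(1-\chi)/2=\theta(R+9B)$. Give every member of coalition $i$ the cost
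\[
f^i(x)=\frac\chi2\|x\|^2+\frac\beta2\big(\|z\|^2+(|s|-R)_+^2\big)+\theta\psi(s)a(z)-2\theta\varsigma_ih(z).
\]

\emph{Admissibility.} We have $\nabla F=\chi I+\beta(P+\mathbf 1_{\{|s|>R\}}vv^\top)+\theta E$, where
\[
E=\psi\nabla^2a+\psi'(v\nabla a^\top+\nabla a\,v^\top)+\psi''a\,vv^\top-2\Sigma\nabla^2h .
\]
The four terms have norms at most $R+B$, $B$, $B$ and $2B$, so $\|E\|\le R+5B$. For $|s|<R$, we have $Ev=\nabla a$ and $E^\top v=\nabla a-2\nabla^2h\,u=-\nabla a$. Thus $(\sym E)v=0$ in that region. In both regions, it follows that
\begin{equation}\label{eq:slack}
\sym\nabla F\succeq\chi I+4\theta BP,\qquad\|\nabla F\|\le1-4\theta B,\qquad\|\nabla^2f^i\|\le1-4\theta B .
\end{equation}
For the last bound, replace $\Sigma$ by $\varsigma_iI$. Monotonicity of $F$ implies convexity of $f^i$ in $x^i$. The game is therefore admissible.

\emph{Smoothing.} Direct differentiation gives
\begin{align*}
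\ip vF&=\chi s+\beta\operatorname{sgn}(s)(|s|-R)_++\theta(\psi'(s)-2)a(z),\\
\ip uF&=(\chi+\beta)z_1+\theta\psi(s)\partial_1a(z).
\end{align*}
Write $F_\pm=F_{e^{\pm\delta/2}}$. On the line $\R v$, the terms that are odd in $z_1$ average to zero. For $0\le s\le\rho$, the event $|s+e^{\pm\delta/2}\ip v\xi|>R$ has probability at most $\varepsilon$. Integrating the derivatives in $s$ from $0$, we obtain for $0<s\le\rho$
\[
\ip v{F_\pm(sv)}/s\in[\chi,\chi+\beta\varepsilon],\qquad
\ip u{F_\pm(sv)}/s=\theta\,b(\pm\delta/2)(1-\varepsilon_\pm),
\]
with $\varepsilon_\pm\in[0,\varepsilon]$. Now $\Fm=\frac12(F_-+F_+)+\frac12\Sigma(F_--F_+)$ and $|b|\le B$. Hence
\begin{equation}\label{eq:d}
\Big|\frac{\ip v{\Fm(sv)}}s-\chi+\frac{\theta\gamma}2\Big|\le\varepsilon,\qquad
\Big|\frac{\ip u{\Fm(sv)}}s\Big|\le\theta B+\varepsilon\qquad(0<s\le\rho).
\end{equation}
Let $T$ reverse the signs of the coordinates along $\mathbf e$ and $\mathbf e'$. All costs are $T$-invariant, so $\Fm(Tx)=T\Fm(x)$. Thus $\slope(0,v,\rho)=\ip v{\Fm(\rho v)}/\rho$, and (1) follows.

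\emph{Three equilibria.} Write $\Fm(\rho v)=\rho d_vv+\rho d_uu+w$ with $w\perp u,v$. The hypothesis of (2) gives $\varepsilon\le\theta\gamma/2\le\theta B$. By \eqref{eq:d}, we have $-2\theta B\le d_v\le0$ and $|d_u|\le2\theta B$. Add to $f^i$ the function
\begin{equation}\label{eq:add}
-\tfrac12d_vs^2-\varsigma_id_u\ip{\mathbf e}x\ip{\mathbf e'}x-\ip wx .
\end{equation}
This adds the affine map $[-d_vvv^\top-d_u(uv^\top-vu^\top)]x-w$ to both $F$ and $\Fm$. The added map is monotone. Its linear part and the Hessian of \eqref{eq:add} have norms at most $4\theta B$, so the game stays admissible by \eqref{eq:slack}.

Now $\Fm(\rho v)=0$. The costs are still $T$-invariant, so $\Fm(-\rho v)=0$ as well. Finally, $\Fm$ maps the fixed subspace of $T$ into itself and points outward on large spheres. It therefore has a third zero in that subspace, which is the origin when $n=2$.
\end{Proof}

The last lemma adapts the three-error analysis of \cite{Pu,PH} to a modulus of either sign.

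\begin{Lemma}\label{lem:lyap}
Let Assumptions~\ref{as:graph}--\ref{as:map} hold, let $\hat x$ be a NE of $\Gm$, and let $\chi'<\mon(\Fm)$. There are $C,\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and every $Y_0$, a nonnegative sequence $V_t$ satisfies
\[
\E\|x_t-\hat x\|^2\le2V_t,\qquad V_{t+1}\le(1-2\chi'\alpha)V_t+C\alpha^2,\qquad V_0\le\sum_{i,j,k}(y^i_{jk,0}-\hat x^i_k)^2 .
\]
\end{Lemma}
\begin{Proof}
In this proof, constants may depend on everything except $\alpha$, $t$ and $Y_0$. Let $W$ be the stacked mixing matrix, and let $Q$ average over the index $j$. Then $\|W\|\le1$ and $\sigma\triangleq\|W-Q\|<1$ \cite[Lemma~1]{Pu}. Let $\bar y_t,\bar\pi_t\in\R^n$ be the averages of $Y_t,\Pi_t$ over $j$.

The vector $Z_t=\Phi_t-\Pi_t$ satisfies $Z_0=0$ and $Z_{t+1}=WZ_t+(W-I)\Pi_t$. Hence $QZ_t=0$ and $\bar y_{t+1}=\bar y_t-\alpha\bar\pi_t$. Given the past, $\bar\pi_t$ has mean $\Fm(x_t)$ by Gaussian integration by parts \cite{NS}. Also, $\|x_t-\bar y_t\|\le\|(I-Q)Y_t\|$. Put
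\[
V^1_t=\E\|\bar y_t-\hat x\|^2,\qquad V^2_t=\E\|(I-Q)Y_t\|^2,\qquad V^3_t=\E\|Z_t\|^2,\qquad G_t=\E\|\Pi_t\|^2 .
\]
Assumption~\ref{as:cost} gives $G_t\le C(1+V^1_t+V^2_t)$. Since $\Fm$ is Lipschitz, Young's inequality gives
\begin{align*}
V^1_{t+1}&\le\big(1-(\mon(\Fm)+\chi')\alpha\big)V^1_t+C\alpha V^2_t+\alpha^2G_t,\\
V^2_{t+1}&\le\sigma V^2_t+\tfrac{2\alpha^2}{1-\sigma}(V^3_t+G_t),\qquad
V^3_{t+1}\le\sigma V^3_t+\tfrac4{1-\sigma}G_t .
\end{align*}
Take $V_t=V^1_t+V^2_t+4\alpha^2(1-\sigma)^{-2}V^3_t$. Up to an additive $C\alpha^2$, the resulting bound on $V_{t+1}$ multiplies the three summands of $V_t$ by
\[
1-(\mon(\Fm)+\chi')\alpha+C\alpha^2,\qquad\sigma+C\alpha,\qquad(1+\sigma)/2 .
\]
Each factor is at most $1-2\chi'\alpha$ for small $\alpha$. The other two claims follow from the definition of $V_t$.
\end{Proof}

\subsection{Main Results}

\begin{Theorem}\label{th:main}
Let $r=\delta/\delta_c$. The following statements hold as $\kappa\to\infty$, uniformly in $N\ge2$ and in the coalition sizes.
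\begin{enumerate}
\item If $r=O(1)$, then $\mathfrak m(\delta)=1-r+o(1)$.
\item If $\kappa n\delta^2\to0$, then $\mathfrak d(\delta)=2\sqrt{2\ln\kappa}\,\big((r-1)_++o(r)\big)$.
\item There are absolute constants $\delta_0,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $2\delta_c\le\delta\le\delta_0$,
\[
\tfrac18\kappa c_{n-1}\delta\le\mathfrak d(\delta)\le3\kappa\sqrt n\,\delta .
\]
\end{enumerate}
Moreover, fix $\epsilon\in(0,1)$ and let $\kappa$ be large in terms of $\epsilon$ alone. If $\delta\le(1-\epsilon)\delta_c$, every $\Gm$ is $(\epsilon\chi/2)$-strongly monotone and has a unique NE. If $(1+\epsilon)\delta_c\le\delta\le\delta_0$, some $\Gm$ of mismatch $\delta$ has at least three NEs.
\end{Theorem}
\begin{Proof}
We work in the normalized case.

\emph{The modulus.} By subdividing segments, $\mon(\Fm)$ is the infimum of the secant slopes with $\rho\le1$. Lemma~\ref{lem:slope} thus gives $\mathfrak m\ge1-r-o(1)$.

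For the converse, fix $\eta\in(0,\frac12)$ and take the profile of Lemma~\ref{lem:profile}-(2). Apply Lemma~\ref{lem:game}-(1) with $\rho=1$ and $\lambda=\Lambda+1$. Then $B=O(1)$, $\varepsilon=o(\chi)$ and $\theta\sim1/(2\Lambda)$. By \eqref{eq:r},
\begin{equation}\label{eq:gain}
\theta\gamma/2\ge(1-\eta-o(1))\,r\chi .
\end{equation}
Since $\eta$ is arbitrary, this proves (1), and hence the uniqueness claim.

\emph{Upper bound on the spread.} Suppose that $\kappa n\delta^2\to0$ and that $\Gm$ has two NEs. After a translation, they are $\pm\rho v$, and $\slope(0,v,\rho)=0$. Lemma~\ref{lem:basic}-(1) gives $2\rho\le3\kappa\sqrt n\,\delta=O(r\Lambda)$. By passing to subsequences, it suffices to treat two cases.

If $r$ is bounded, Lemma~\ref{lem:slope} gives $\Lambda+\rho\le(1+o(1))r\Lambda$.

If $r\to\infty$, we use Lemma~\ref{lem:rigid} with $R=\rho$. By Lemma~\ref{lem:basic}-(1),
\[
\int_{-\rho}^\rho q=\ip v{\bar F(\rho v)-\bar F(-\rho v)}\le3\sqrt n\,\delta,
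\qquad\text{so}\quad\omega^2\le2\rho\int_{-\rho}^\rho q\le9\kappa n\delta^2\to0 .
\]
Now \eqref{eq:slope} gives $4\rho(\chi-n\delta^2)\le(1+o(1))c_{n-1}\delta$, that is, $\rho\le(1+o(1))r\Lambda$.

In both cases, $2\rho\le2\Lambda(r-1+o(r))$, which is the upper bound in (2). The upper bound in (3) is contained in Lemma~\ref{lem:basic}-(1).

\emph{Lower bound on the spread.} Fix $\eta\in(0,\frac12)$, let $\delta\le\delta_\eta$, and take the profile of Lemma~\ref{lem:profile}-(2). Set
\[
\lambda=\Lambda+1,\qquad\rho=\big((1-2\eta)r-1-\eta\big)\Lambda,
\]
and suppose that $\rho>0$. Then $r>1$, and \eqref{eq:r} gives $B=o(r\Lambda)$. Since $e^{\delta/2}\le e^{\eta/2}<1+\eta$, we have $R\le(1-2\eta)r\Lambda$ for large $\kappa$. Therefore
\[
\frac{\theta\gamma}2\ge\frac{(1-\chi)(1-\eta)}{1-2\eta+o(1)}\,\chi\ge\chi+\varepsilon
\]
once $\kappa$ is large in terms of $\eta$. Lemma~\ref{lem:game}-(2) gives three NEs and
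\[
\mathfrak d(\delta)\ge2\Lambda\big((1-2\eta)r-1-\eta\big).
\]
Letting $\eta\to0$ completes (2). Taking $\eta=1/10$, $\delta_0=\delta_{1/10}$ and $r\ge2$ gives $\mathfrak d\ge r\Lambda/2=\kappa c_{n-1}\delta/8$. This proves (3) and the existence of three NEs for $r\ge2$. For $1+\epsilon\le r\le2$, take $\eta=\epsilon/6$.
\end{Proof}

The extremal games above depend on the scale $\mu$. The next theorem shows that splitting can also persist in a fixed game as the scale shrinks.

\begin{Theorem}\label{th:one}
Fix $r>1$, let $\kappa$ be large in terms of $r$, and let $\delta=r\delta_c$. For any coalition sizes, there are an admissible game, a vector $\bm\mu$ of mismatch $\delta$, and a sequence $\nu_k\downarrow0$ such that every $\Gamma_{\nu_k\bm\mu}$ has at least two NEs.
\end{Theorem}
\begin{Proof}
\emph{A robust example.} Take $\cL=1$. Use the game and the vector $\bm\mu$ of Lemma~\ref{lem:game}-(1), with $\rho=1$, $\lambda=\Lambda+1$, and $\chi_1=1/(\kappa-1)$ in place of $\chi$. By \eqref{eq:gain} with a small $\eta$, we have $\theta\gamma/2>\chi_1+\varepsilon$.

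The matrix $\nabla\Fm(0)$ commutes with $T$, so $\nabla\Fm(0)v=d_vv+d_uu$ for some $d_v,d_u$. Letting $s\to0$ in \eqref{eq:d} gives $d_v<0$ and $|d_u|\le2\theta B$. Add to the costs only the last two terms of \eqref{eq:add}, with $w=\Fm(0)$. Then $\mon(F)\ge\chi_1>\chi$, and $F$ and all $\nabla f^i$ are $(1-2\theta B)$-Lipschitz. Also, $\Fm(0)=0$ and $\nabla\Fm(0)v=d_vv$.

By \eqref{eq:slack} and Lemma~\ref{lem:basic}-(2), the quadratic form of $\nabla\Fm(0)$ on unit vectors of $v^\perp$ is at least $4\theta B-\sqrt{2n}\,\delta$. This is positive for large $\kappa$. The matrix is block triangular with respect to $\R v\oplus v^\perp$, so its determinant is negative. Thus $\Fm$ has Brouwer degree $-1$ on a small ball about $0$, and degree $+1$ on a large ball. Every continuous map close enough to $\Fm$ on the large ball has at least two zeros.

\emph{Nesting the scales.} Translate this game so that $x^*=0$, and subtract from each cost its affine Taylor polynomial at $0$. The subtraction does not change $F$, because $F(0)=0$. Fix a large $M$, and choose $\nu_k>0$ with $M^2(k+1)\nu_{k+1}\le\nu_k/k$. Put $\Theta^{(1)}=1$ and $\Theta^{(k)}(x)=\Theta_M(x/(k\nu_k))$ for $k\ge2$. Define
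\[
\tilde f^i(x)=\sum_{k\ge1}\big(\Theta^{(k)}(x)-\Theta^{(k+1)}(x)\big)\,\nu_k^2f^i(x/\nu_k).
\]
The weights form a partition of unity away from $0$, with disjoint transition annuli. The functions $\tilde f^i$ are $C^1$, with gradients $O(\|x\|)$. By \eqref{eq:cut}, $\nabla^2\tilde f^i$ is within $2C/\ln M$ of the corresponding convex combination of the matrices $\nabla^2f^i(x/\nu_k)$. Likewise, $\nabla\tilde F$ is within $2C\sqrt N/\ln M$ of a convex combination of values of $\nabla F$. The new game is therefore admissible for large $M$.

The maps $\tilde F(\nu_kx)/\nu_k$ and $F(x)$ agree for $1/k<\|x\|<k$, and both have norm at most $\|x\|$. Hence $\tilde F_{\nu_k\bm\mu}(\nu_kx)/\nu_k\to\Fm(x)$ locally uniformly. So $\tilde F_{\nu_k\bm\mu}$ has at least two zeros for all large $k$, and we discard the other indices.
\end{Proof}

Finally, the same threshold governs the seeking strategy.

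\begin{Theorem}\label{th:alg}
Suppose that Assumption~\ref{as:graph} holds. Fix $\epsilon\in(0,1)$, and let $\kappa$ be large in terms of $\epsilon$.
\begin{enumerate}
\item If $\delta\le(1-\epsilon)\delta_c$, then in every admissible game, strategy \eqref{eq:alg} converges geometrically to the NE of $\Gm$, and
\[
\limsup_{t\to\infty}\E\|x_t-x^*\|^2\le2n\big(\sqrt\kappa\,\mu+\kappa(\mu_{\max}-\mu_{\min})\big)^2+O(\alpha).
\]
\item If $(1+\epsilon)\delta_c\le\delta\le\delta_0$, there are an admissible game and a vector $\bm\mu$ of mismatch $\delta$ for which \eqref{eq:alg} does not converge geometrically to any point.
\end{enumerate}
\end{Theorem}
\begin{Proof}
(1) By Theorem~\ref{th:main}, Lemma~\ref{lem:lyap} applies with $\chi'=\epsilon\chi/4$. It gives $V_t\le e^{-2\chi'\alpha t}V_0+C\alpha/(2\chi')$. The error bound then follows from Lemma~\ref{lem:basic}-(1).

(2) Take a smoothed game with several NEs from Theorem~\ref{th:main}, and let $\hat x$ be any one of them. Start at $y^i_{jk,0}=\hat x^i_k$, so that $V_0=0$, and apply Lemma~\ref{lem:lyap} with a negative $\chi'$. For fixed $\tau>0$ and $t=\lfloor\tau/\alpha\rfloor$, we get $V_t\le C\alpha\tau e^{2|\chi'|\tau}$, which tends to $0$ with $\alpha$.

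If Definition~\ref{def:conv} held for some $x^\circ$, letting $\alpha\to0$ would give $\|\hat x-x^\circ\|^2\le Ce^{-c\tau}(1+\|Y_0\|^2)$ for every $\tau$. Then every NE would equal $x^\circ$, a contradiction.
\end{Proof}

\begin{Remark}
Mismatch also costs accuracy. Let $\kappa$ be large and $\kappa^{-1/2}\le\delta\le\delta_0$. By Theorem~\ref{th:main}-(3) and Lemma~\ref{lem:basic}-(1), the worst distance from a smoothed NE to $x^*$ has exact order $\kappa\sqrt n\,\delta\mu$. With a common parameter, it is at most $\sqrt{\kappa n}\,\mu$. Both errors vanish with $\mu$, but a fixed mismatch loses a factor of order at least $\sqrt\kappa$.
\end{Remark}

\begin{Remark}
Splitting near $\delta_c$ requires a game with no potential. If $\nabla F$ is symmetric, then $\partial_vF=p$ and $|g|\le\sqrt{2nq}$. Lemma~\ref{lem:basic}-(2) gives
\[
\ip v{\nabla\Fm\,v}\ge q-\tfrac\delta2\sqrt{2nq}-n\delta^2\ge\tfrac12\chi-\tfrac54n\delta^2
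\]
in the normalized case. Potential games thus keep a unique smoothed NE whenever $\kappa n\delta^2<2/5$, which covers the whole range of Theorem~\ref{th:main}-(2). Quadratic games, such as the Cournot example of \cite{PH}, have $\Fm=F$, so simulations on them cannot show the effect.
\end{Remark}

\section{Conclusions}
We have determined how closely rival coalitions must agree on their Gaussian smoothing parameters. For large $\kappa$, strong monotonicity, uniqueness of the smoothed equilibrium, and geometric convergence of gradient-free tracking share the threshold $4\sqrt{2\ln\kappa}/(c_{n-1}\kappa)$. Its leading term depends on the total number of players, but not on how they are grouped. Beyond it, the worst-case spread of the equilibria grows linearly in the excess mismatch. A closed form for $c_m$ with $m\ge2$ remains open, as does the leading constant of the spread when $\kappa n\delta^2$ does not tend to zero.

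\begin{thebibliography}{99}
\bibitem{PH} Y.~Pang and G.~Hu, ``Nash equilibrium seeking in $N$-coalition games via a gradient-free method,'' arXiv:2008.12909, 2020.
\bibitem{Ye} M.~Ye, G.~Hu, and F.~L.~Lewis, ``Nash equilibrium seeking for $N$-coalition noncooperative games,'' \emph{Automatica}, vol.~95, 2018.
\bibitem{NS} Y.~Nesterov and V.~Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, vol.~17, pp.~527--566, 2017.
\bibitem{Pu} S.~Pu and A.~Nedi\'c, ``Distributed stochastic gradient tracking methods,'' \emph{Math. Program.}, vol.~187, 2021.
\bibitem{PH2} Y.~Pang and G.~Hu, ``Gradient-free Nash equilibrium seeking in $N$-cluster games with uncoordinated constant step-sizes,'' arXiv:2008.13088, 2020.
\bibitem{PH3} Y.~Pang and G.~Hu, ``Distributed Nash equilibrium seeking with limited cost function knowledge via a consensus-based gradient-free method,'' arXiv:2003.12836, 2020.
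\bibitem{TK} T.~Tatarenko and M.~Kamgarpour, ``Learning Nash equilibria in monotone games,'' arXiv:1904.01882, 2019.
\bibitem{DFR} D.~Drusvyatskiy, M.~Fazel, and L.~J.~Ratliff, ``Improved rates for derivative free gradient play in strongly monotone games,'' arXiv:2111.09456, 2021.
\bibitem{Ciarlet} P.~G.~Ciarlet, ``On Korn's inequality,'' \emph{Chin. Ann. Math. Ser. B}, vol.~31, 2010.
\bibitem{CF} T.~A.~Courtade and M.~Fathi, ``Stability of the Poincar\'e--Korn inequality,'' arXiv:2405.01441, 2024.
\bibitem{Wang} F.-Y.~Wang, ``Logarithmic Sobolev inequalities on noncompact Riemannian manifolds,'' \emph{Probab. Theory Related Fields}, vol.~109, 1997.
\end{thebibliography}

\end{document}
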